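# Shannon sampling for every kernel: A Kadison–Singer theorem at all scales

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every Mercer kernel, with every probability measure, has an orthonormal sampling series. There is one sequence of points such that any $m$ consecutive terms reproduce the unit ball of the reproducing kernel Hilbert space, through an orthonormal system, with $L^2$ error $o(m^{-1/2})$. The error is also at most $C\kappa/\sqrt m$, where $\kappa^2$ bounds the kernel and $C$ is absolute. Both statements fail for random points. The main step strengthens the Marcus–Spielman–Srivastava theorem: a single choice of signs balances a family of bounded vectors at all scales of its frame operator. As an application, learning from noisy values at these points is asymptotically equivalent to a Gaussian sequence model determined by the spectrum of the integral operator.

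*Keywords:* Shannon sampling; Kadison–Singer problem; Reproducing kernel Hilbert space; Frames; Learning theory

## 1. Introduction

Shannon's theorem expands a band-limited function in an orthonormal system, with point values as coefficients. It makes the sampled problem and the continuous problem the same, noise included. Smale and Zhou [18] carried the sampling operator from this setting to learning theory. There the data are usually poor, meaning that no useful lower frame bound is available. Our aim is to show that Shannon's theorem survives this passage for every kernel, up to an error the size of a single sample value.

First we show that an orthonormal sampling series exists exactly when the sampling operator nearly preserves the $L^2$ norm, in an additive sense. Such an estimate involves all scales of the integral operator at once, while the solution of the Kadison–Singer problem [14] controls one scale. We then prove, without using [14], a theorem that controls all of them. The sampling theorem and its consequences for learning follow. The points are obtained by an existence argument, and constants are not optimized.

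## 2. Sampling operator

Let $K$ be a Mercer kernel on a compact metric space $X$, that is, a continuous, symmetric, positive semidefinite kernel. Let $\mathcal H_K$ be its reproducing kernel Hilbert space, $K_x=K(x,\cdot)$, and $\kappa^2=\sup_xK(x,x)$. Let $\rho$ be a Borel probability measure on $X$, and write $\|\cdot\|_\rho$ for the norm of $L^2_\rho$. The integral operator $L_K$ on $\mathcal H_K$ satisfies $\langle L_Kf,g\rangle_K=\langle f,g\rangle_\rho$. All spaces are real, and $C$ denotes absolute constants which may change from line to line.

For a list $\bar x=(x_1,\dots,x_m)$, with repetitions allowed, the sampling operator is $S_{\bar x}f=(f(x_i))_{i=1}^m\in\mathbb R^m$.

**Definition 1.** The *distortion* of $\bar x$ is
$$\delta(\bar x):=\sup_{\|f\|_K\le1}\Big|\,\|S_{\bar x}f\|-\sqrt m\,\|f\|_\rho\Big|.$$

Each of the two terms can be as large as $\kappa\sqrt m$, while one sample value is at most $\kappa$.

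**Theorem 1.** *For every $K$ and $\rho$ there are a sequence $x_1,x_2,\dots$ in $X$ and numbers $\delta_m$ with*
$$\delta_m\le C\kappa,\qquad\lim_{m\to\infty}\delta_m=0,$$
*such that $\delta(x_{k+1},\dots,x_{k+m})\le\delta_m$ for all $k\ge0$ and $m\ge1$.*

The proof is in Section 5. By Corollary 1 below, if $\dim L^2_\rho\ge m$, then for each such block there are **orthonormal** functions $u_1,\dots,u_m\in L^2_\rho$ with
$$\Big\|f-\frac1{\sqrt m}\sum_{i=1}^mf(x_{k+i})\,u_i\Big\|_\rho\le\frac{\sqrt2\,\delta_m}{\sqrt m}\,\|f\|_K,\qquad\forall f\in\mathcal H_K.\tag{2.1}$$
Nothing is assumed about the dimension of $X$, the eigenvalues of $L_K$, or its eigenfunctions.

## 3. Sampling series

Two operators that give the same norm to every vector differ by a partial isometry. This fact is stable, with no loss in the constant.

**Theorem 2.** *Let $S:\mathcal H\to\mathcal G_1$ and $T:\mathcal H\to\mathcal G_2$ be bounded operators between Hilbert spaces, with $|\|Sf\|-\|Tf\||\le\delta\|f\|$ for all $f$. Then there is a contraction $V:\mathcal G_1\to\mathcal G_2$ such that*
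$$\|Tf-VSf\|^2+\|(I-V^TV)^{1/2}Sf\|^2\le\delta^2\|f\|^2,\qquad\forall f\in\mathcal H.\tag{3.1}$$

The proof combines a minimax argument as in [9] with the Fuchs–Caves description of fidelity [8].

**Proof.** The left side of (3.1) equals $\|Sf\|^2+\|Tf\|^2-2\langle VSf,Tf\rangle$. This is affine and continuous in $V$ for the weak operator topology, in which the contractions form a compact convex set. By the finite intersection property we may assume $\dim\mathcal H<\infty$. By the minimax theorem it is enough to show, for each $Q\ge0$ of trace one, that
$$\min_V\operatorname{tr}\big[Q(S^TS+T^TT-2T^TVS)\big]\le\delta^2.$$
Put $\alpha=Q^{1/2}S^TSQ^{1/2}$ and $\beta=Q^{1/2}T^TTQ^{1/2}$. The minimum is $\operatorname{tr}\alpha+\operatorname{tr}\beta-2\Phi$, where $\Phi=\operatorname{tr}(\alpha^{1/2}\beta\alpha^{1/2})^{1/2}$ is the trace norm of $SQT^T$.

There is an orthonormal basis $(e_l)$ with
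$$\Phi=\sum_l\langle\alpha e_l,e_l\rangle^{1/2}\langle\beta e_l,e_l\rangle^{1/2}.$$
Indeed, for invertible $\alpha$, the operator $G=\alpha^{-1/2}(\alpha^{1/2}\beta\alpha^{1/2})^{1/2}\alpha^{-1/2}\ge0$ satisfies $G\alpha G=\beta$ and $\operatorname{tr}(\alpha G)=\Phi$, so an eigenbasis of $G$ works. For singular $\alpha$, use $\alpha+\eta I$ and let $\eta\to0$ along a subsequence for which the bases converge.

With $f_l=Q^{1/2}e_l$, the minimum therefore equals
$$\sum_l\big(\|Sf_l\|-\|Tf_l\|\big)^2\le\delta^2\sum_l\|f_l\|^2=\delta^2.\qquad\square$$

**Corollary 1.** *For every list $\bar x$ of $m$ points there are orthonormal vectors $u_1,\dots,u_m$ in $L^2_\rho\oplus\mathbb R^m$ such that*
$$\Big\|\sqrt m\,f-\sum_{i=1}^mf(x_i)u_i\Big\|\le\delta(\bar x)\|f\|_K,\qquad\forall f\in\mathcal H_K.\tag{3.2}$$
*No orthonormal system gives a smaller constant. If $\dim L^2_\rho\ge m$, the $u_i$ can be taken in $L^2_\rho$ at the cost of a factor $\sqrt2$.*

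**Proof.** Take $S=S_{\bar x}$ and $Tf=\sqrt m f\in L^2_\rho$. Let the $u_i$ be the images of the standard basis under the isometry $(V,(I-V^TV)^{1/2})$. Optimality follows from the triangle inequality.

If $\dim L^2_\rho\ge m$, write $V=U|V|$ with an isometry $U:\mathbb R^m\to L^2_\rho$. Since $(I-|V|)^2\le I-V^TV$, (3.1) gives $\|T-US\|\le\sqrt2\,\delta(\bar x)$. $\square$

## 4. Choice of signs

We first balance several systems of matrices with the same signs. The essential feature of (4.1) is that system $j$ is charged only for the systems $l\ge j$.

**Theorem 3.** *For $1\le i\le n$ and $1\le j\le k$, let $A_{ij}$ be a positive semidefinite matrix whose size depends only on $j$. Let $s_j\in\{-1,1\}$, and put*
$$\sigma^2:=\max_j\Big\|\sum_{i=1}^n\Big(\sum_{l\ge j}\operatorname{tr}A_{il}\Big)A_{ij}\Big\|.\tag{4.1}$$
*There are signs $\varepsilon_i\in\{-1,1\}$ such that $s_j\sum_i\varepsilon_iA_{ij}\le40\sigma I$ for every $j$.*

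**Proof.** We may assume $\sigma>0$. Put $c=200$ and $\psi(u)=c(2-u^2)$. On $[-1,1]$ we have $c\le\psi\le2c$ and $|\psi'|\le2c$.

*Step 1. A minimization problem.* For $\xi\in[-1,1]^n$ and positive definite matrices $Y_1,\dots,Y_k$, define
$$R_j=Y_j^{-1},\qquad a_{ij}=\operatorname{tr}(A_{ij}R_j),\qquad b_{ij}=\sum_{l\ge j}a_{il},$$
$$\varphi_{ij}=\begin{cases}\min\{1,\ s_j\xi_i+\psi(\xi_i)b_{ij}\},&|\xi_i|<1,\\ s_j\xi_i,&|\xi_i|=1.\end{cases}$$
The function $\varphi_{ij}$ is lower semicontinuous, and $s_j\xi_i\le\varphi_{ij}\le1$. Fix $\eta>0$ and consider, in the variables $(\xi,Y,t)$, the problem
$$\text{minimize }\ t+\eta\sum_j\operatorname{tr}R_j\quad\text{subject to}\quad Y_j+\sum_i\varphi_{ij}A_{ij}\le tI\ \text{ for all }j.\tag{4.2}$$
The point $\xi=0$, $Y_j=20\sigma I$, $t=40\sigma$ is feasible, by (4.1). On a sublevel set of the objective, the constraints keep $t$, $Y_j$ and $R_j$ bounded, and lower semicontinuity makes that set closed. So a minimizer exists. Choose one for which $F=\{i:|\xi_i|<1\}$ has the fewest elements.

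We shall prove that $F$ is empty. Then $\xi$ is a sign vector with $s_j\sum_i\xi_iA_{ij}\le(40\sigma+O(\eta))I$. There are finitely many sign vectors, so letting $\eta\to0$ proves the theorem.

*Step 2. Active pairs.* Suppose $N:=|F|>0$, and write $\psi_i=\psi(\xi_i)$, $\psi_i'=\psi'(\xi_i)$. Call $(i,j)$ *active* if $i\in F$, $A_{ij}\ne0$ and $\varphi_{ij}<1$. Let $\mathcal A$ be the set of active pairs.

Every $i\in F$ belongs to an active pair. Otherwise we could set $\xi_i=1$, preserving feasibility and the objective while reducing $F$.

For active pairs,
$$\psi_ib_{ij}\le2,\qquad0<a_{ij}\le b_{ij}\le2/c,\qquad|s_j+\psi_i'b_{ij}|\le5.\tag{4.3}$$
If $j_0$ is the smallest index with $(i,j_0)\in\mathcal A$, then
$$\sum_{j:\,(i,j)\in\mathcal A}a_{ij}\le b_{ij_0}\le2/c.\tag{4.4}$$
This estimate is what makes the result independent of $k$.

Now fix $\xi_i$ for $i\notin F$, and let the other coordinates range over $(-1,1)$. Replace $\varphi_{ij}$ by the smooth function $s_j\xi_i+\psi(\xi_i)b_{ij}$ for active pairs, and by its present value for all other pairs. These replacements can only increase $\varphi_{ij}A_{ij}$, and they change nothing at our minimizer. Hence that point also minimizes the resulting smooth problem, with which we work from now on.

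*Step 3. Multipliers.* For fixed $\xi$ the smooth problem is convex in $(Y,t)$ and strictly feasible. So it has Lagrange multipliers $P_j\ge0$. Put $p_{ij}=\operatorname{tr}(P_jA_{ij})$. Stationarity in $Y_l$ reads
$$Y_lP_lY_l=\eta I+\sum_{(i,j)\in\mathcal A,\ j\le l}\psi_ip_{ij}A_{il}.\tag{4.5}$$
Thus $P_l>0$. By complementary slackness, all the constraints hold with equality.

For a tuple $Z=(Z_j)$ of symmetric matrices and $h\in\mathbb R^F$, define
$$y_{ij}(Z)=\sum_{l\ge j}\operatorname{tr}(A_{il}R_lZ_lR_l),$$
$$(\Gamma Z)_j=\sum_{i:\,(i,j)\in\mathcal A}\psi_i\,y_{ij}(Z)A_{ij},\qquad(Dh)_j=\sum_{i:\,(i,j)\in\mathcal A}(s_j+\psi_i'b_{ij})h_iA_{ij}.$$
The left sides of the constraints have derivative $I-\Gamma$ in $Y$ and derivative $D$ in $\xi$.

The adjoint $\Gamma^*$ for the trace inner product preserves positive semidefiniteness. By (4.5), $(\Gamma^*P)_l=P_l-\eta R_l^2\le\theta P_l$ for some $0<\theta<1$ and all $l$. Every symmetric tuple lies between two multiples of $P$, so the powers of $\Gamma^*$ tend to zero. Therefore $I-\Gamma$ is invertible.

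Introduce the Euclidean norms
$$\|Z\|_P^2=\sum_j\operatorname{tr}(P_jZ_jR_jZ_j),\qquad|h|^2=c\sum_{(i,j)\in\mathcal A}p_{ij}b_{ij}h_i^2.$$
The second is a norm because each $i\in F$ belongs to an active pair. Apply the Cauchy–Schwarz inequality to the tuples $(R_l^{1/2}A_{il}^{1/2})_{l\ge j}$ and $(R_l^{1/2}Z_lR_lA_{il}^{1/2})_{l\ge j}$. It gives
$$y_{ij}(Z)^2\le b_{ij}\sum_{l\ge j}\operatorname{tr}(A_{il}R_lZ_lR_lZ_lR_l).$$
Together with (4.5), this yields, for every $Z$,
$$\sum_{(i,j)\in\mathcal A}\frac{\psi_ip_{ij}}{b_{ij}}\,y_{ij}(Z)^2\le\|Z\|_P^2.\tag{4.6}$$

*Step 4. Second variation.* Let $h\in\mathbb R^F$ and $Z=(I-\Gamma)^{-1}Dh$. By the implicit function theorem there is a smooth curve
$$Y(\tau)=Y-\tau Z+\tau^2W+o(\tau^2)$$
such that $(\xi+\tau h,Y(\tau),t)$ satisfies all constraints with equality for small $|\tau|$. The inverses are
$$R_l(\tau)=R_l+\tau R_lZ_lR_l+\tau^2(R_lZ_lR_lZ_lR_l-R_lW_lR_l)+o(\tau^2).$$
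Along the curve the objective equals the Lagrangian. By (4.5) this is, up to a constant,
$$\sum_l\operatorname{tr}\big[P_lY_l(\tau)+Y_lP_lY_lR_l(\tau)\big]+\sum_{(i,j)\in\mathcal A}p_{ij}\Big[\tau s_jh_i+\big(\psi(\xi_i+\tau h_i)-\psi_i\big)b_{ij}(\tau)\Big].$$
It has a minimum at $\tau=0$, so the coefficient of $\tau^2$ is nonnegative. The terms containing $W$ cancel, and we obtain
$$0\le\|Z\|_P^2+\sum_{(i,j)\in\mathcal A}p_{ij}\psi_i'h_i\,y_{ij}(Z)-|h|^2\le\|Z\|_P^2+2|h|\,\|Z\|_P-|h|^2.$$
The last inequality uses Cauchy–Schwarz, (4.6), $|\psi_i'|\le2c$ and $\psi_i\ge c$. It follows that
$$|h|\le(1+\sqrt2)\|Z\|_P.\tag{4.7}$$

*Step 5. A dimension count.* We estimate the Hilbert–Schmidt norms of $D$ and $\Gamma$ with respect to $|\cdot|$ and $\|\cdot\|_P$. Since $ARA\le\operatorname{tr}(AR)A$ for $A,R\ge0$,
$$\operatorname{tr}(P_jA_{ij}R_jA_{ij})\le p_{ij}a_{ij}.\tag{4.8}$$
The coordinate vectors $\mathbf e_i$ of $\mathbb R^F$ are orthogonal for $|\cdot|$. By (4.3) and (4.8), $\|D\mathbf e_i\|_P^2\le25|\mathbf e_i|^2/c$. Hence $\|D\|_{HS}^2\le25N/c$.

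The operator $\Gamma$ is a composition of two maps. The first is
$$Z\mapsto\big((\psi_ip_{ij}/b_{ij})^{1/2}y_{ij}(Z)\big)_{(i,j)\in\mathcal A}\in\ell^2(\mathcal A),$$
a contraction by (4.6). The second sends the basis vector $(i,j)$ to the tuple whose only nonzero entry is $(\psi_ib_{ij}/p_{ij})^{1/2}A_{ij}$, in place $j$. By (4.8), (4.3) and (4.4),
$$\|\Gamma\|_{HS}^2\le\sum_{(i,j)\in\mathcal A}\psi_ib_{ij}a_{ij}\le4N/c.$$

By (4.7), the map $h\mapsto Z$ is injective. Its range has dimension $N$, and its inverse has norm at most $1+\sqrt2$. On this range $Z=Dh+\Gamma Z$. Taking the Hilbert–Schmidt norm of the identity there gives
$$\sqrt N\le(1+\sqrt2)\|D\|_{HS}+\|\Gamma\|_{HS}\le\frac{7+5\sqrt2}{10\sqrt2}\sqrt N<\sqrt N.$$
This contradiction shows that $F$ is empty. $\square$

We can now prove the Kadison–Singer theorem at all scales.

**Theorem 4.** *Let $v_1,\dots,v_n$ be vectors of norm at most $\kappa$ in a Hilbert space $\mathcal H$. There are signs $\varepsilon_i$ such that*
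$$\Big|\sum_i\varepsilon_i\langle f,v_i\rangle^2\Big|\le170\,\kappa\,\|f\|\Big(\sum_i\langle f,v_i\rangle^2\Big)^{1/2},\qquad\forall f\in\mathcal H.\tag{4.9}$$

**Proof.** We may assume that $\kappa=1$ and that the $v_i$ span $\mathcal H$. Let $B=\sum_iv_iv_i^T$, and choose $k$ with $2^k\ge\sqrt n$. For $0\le j\le k$ put
$$T_j=(2^{-j}B+2^jI)^{-1/2},\qquad A_{ij}=T_jv_iv_i^TT_j.$$
Then $\operatorname{tr}A_{ij}\le2^{-j}$ and $\sum_iA_{ij}\le2^jI$.

List these systems in increasing order of $j$, each twice, once with each sign. The tail sums of traces in (4.1) are at most $4\cdot2^{-j}$, so $\sigma\le2$. Theorem 3 gives signs with
$$\Big|\sum_i\varepsilon_i\langle f,v_i\rangle^2\Big|\le80\big(2^{-j}\langle Bf,f\rangle+2^j\|f\|^2\big),\qquad0\le j\le k.$$
Let $\|f\|=1$ and $\beta=\langle Bf,f\rangle^{1/2}\le\sqrt n$. If $\beta\ge1$, choose $j$ with $2^{-j}\beta\in[2^{-1/2},2^{1/2}]$. The bound is then at most $80(3/\sqrt2)\beta\le170\beta$. If $\beta<1$, the trivial bound $\beta^2$ suffices. $\square$

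We compare these results with earlier work. Marcus, Spielman and Srivastava [14] solved the Kadison–Singer problem by proving Weaver's conjecture [20]. Their theorem bounds the left side of (4.9) by $C\kappa\|B\|^{1/2}\|f\|^2$. Theorem 4 replaces $\|B\|^{1/2}\|f\|$ by $\|B^{1/2}f\|$. The two are comparable for frames with comparable bounds, but their ratio is unbounded for poor data.

Rescaling by $T_j$ lets [14], or its variance form [11], treat any one value of $j$. The higher rank and block diagonal extensions (see [2]) treat several systems, but charge each one for the total trace $\sum_l\operatorname{tr}A_{il}$. In the proof above that total can be of order one, where $2^{-j}$ is needed.

The constraint in (4.2) is modelled on Lehner's formula for norms of free operators [12], and the trace term on the barrier of [1]. As we recall them, recent preprints of Ezeunala and Jiang, of Kathuria, and of Akbas and Sra use potentials of this kind, with second order arguments, for the algorithmic Kadison–Singer and matrix Spencer problems. We have not been able to check these attributions, and we claim no novelty for that general scheme. The additions here are the separate truncation of each $\varphi_{ij}$ and the ordered sums $b_{ij}$, which together give (4.4).

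## 5. Discretization error

We prove Theorem 1 by repeated halving, a device used with [14] in [6,7,16].

Normalize $\kappa=1$. Restriction to the support of $\rho$ does not increase reproducing kernel norms, so we may assume that the support is $X$. Then $\mathcal H_K$ has an orthonormal basis $(e_j)$ of eigenfunctions of $L_K$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$.

By Dini's theorem, $\sum_je_j(x)^2$ converges uniformly to $K(x,x)$. Choose $0=n_0<n_1<\cdots$ with $\sum_{j>n_k}e_j(x)^2\le4^{-k}$ on $X$. Put $w_j=2^k$ for $n_k<j\le n_{k+1}$, and define a weaker norm by
$$\|f\|_*^2=\sum_j\langle f,e_j\rangle_K^2/w_j\le\|f\|_K^2.$$
Let $\mathcal H_*$ be the completion of $\mathcal H_K$ in this norm. Evaluation at $x$ is represented in $\mathcal H_*$ by a vector $E_x$ with $\|E_x\|_*^2=\sum_jw_je_j(x)^2\le2$.

**Lemma 1.** *There is a nonincreasing sequence $\gamma_n\to0$ with the following property. Every list $\bar x$ of $2n$ points splits into two lists $\bar x_\pm$ of $n$ points such that*
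$$\Big|\|S_{\bar x_+}f\|^2-\|S_{\bar x_-}f\|^2\Big|\le\min\big\{C\|f\|_*\|S_{\bar x}f\|,\ \gamma_n\sqrt n\,\|f\|_K^2\big\},\qquad\forall f\in\mathcal H_K.$$

**Proof.** For $\omega>0$, partition $X$ into finitely many cells, $N(\omega)$ in number, on each of which $\|K_x-K_{x'}\|_K\le\omega$. Arrange the list in pairs $(x_i,x_i')$ so that all but at most $N(\omega)$ pairs lie within a cell. Put $d_i=(K_{x_i}-K_{x_i'})/\omega$ for pairs within a cell, and $d_i=0$ otherwise.

Apply Theorem 4 to the vectors
$$v_i=(E_{x_i},E_{x_i'},d_i)\in\mathcal H_*\oplus\mathcal H_*\oplus\mathcal H_K,\qquad\|v_i\|^2\le5.$$
Place $x_i$ in the list with sign $\varepsilon_i$, and $x_i'$ in the other. The quantity to estimate is $\sum_i\varepsilon_i(f(x_i)^2-f(x_i')^2)$.

Testing (4.9) on $(f,0,0)$ and $(0,f,0)$ gives the first bound. Testing it on $(f,f,f)$ and $(f,f,-f)$ and subtracting gives
$$\Big|\sum_i\varepsilon_i\big(f(x_i)+f(x_i')\big)\langle f,d_i\rangle_K\Big|\le C\sqrt n\,\|f\|_K^2.$$
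So the quantity is at most $(C\omega\sqrt n+N(\omega))\|f\|_K^2$ in absolute value. Take $\gamma_n=2\inf_\omega(C\omega+N(\omega)/\sqrt n)$ and choose $\omega$ accordingly. $\square$

**Lemma 2.** (1) *If $a,b,\alpha,\beta\ge0$ and $|a^2-b^2|\le\alpha b+\beta$, then $|a-b|\le\alpha+\sqrt\beta$.*

(2) *If a symmetric bilinear form satisfies $|\Delta(f,f)|\le p(f)q(f)$ for seminorms $p$ and $q$, then $|\Delta(g,h)|\le p(g)q(h)+p(h)q(g)$.*

**Proof.** For (1), let $d=|a-b|>0$. Then $d\max\{b,d\}\le\alpha b+\beta$, so $d\le\alpha+\beta/d$, which gives the claim.

For (2), polarization at $sg\pm h/s$ gives
$$2|\Delta(g,h)|\le\big(sp(g)+p(h)/s\big)\big(sq(g)+q(h)/s\big).$$
Take the infimum over $s>0$ and use the arithmetic–geometric mean inequality. $\square$

**Proof of Theorem 1.** For a sequence of points and an interval $I$ of indices, let $S_I$ be the corresponding sampling operator, and put
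$$\Delta_I(f)=\|S_If\|^2-|I|\,\|f\|_\rho^2.$$
This quadratic form is additive in $I$. We write $\Delta_I(g,h)$ for its bilinear form.

*Dyadic intervals.* Draw $2^N$ independent points from $\rho$. The average of the operators $E_x\otimes E_x$ has variance at most $4\cdot2^{-N}$ in the Hilbert–Schmidt norm. So some list $\bar x$ of $2^N$ points satisfies
$$\big|2^{-N}\|S_{\bar x}f\|^2-\|f\|_\rho^2\big|\le2\cdot2^{-N/2}\|f\|_*^2,\qquad\forall f\in\mathcal H_K.$$
Split this list by Lemma 1, split both halves again, and continue. Order the points so that the resulting lists occupy the dyadic intervals.

In passing from a list of length $2n$ to either half, the root mean square of $f$ changes by at most $Cn^{-1/2}\|f\|_*$, by Lemma 2(1). The mean square changes by at most $\frac12\gamma_nn^{-1/2}\|f\|_K^2$. Summing geometric series, we find for every dyadic interval $I$ of length $n\le2^{N/2}$ that
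$$\big|\|S_If\|-\sqrt n\|f\|_\rho\big|\le C\|f\|_*,\qquad|\Delta_I(f)|\le(2\gamma_n\sqrt n+2)\|f\|_K^2.\tag{5.1}$$
Let $N\to\infty$ along a subsequence on which each term of the ordered list converges in $X$. Since each $f$ is continuous, we obtain an infinite sequence satisfying (5.1) on all dyadic intervals.

*Arbitrary intervals.* For dyadic $I$, the first estimate in (5.1) gives
$$-C\sqrt{|I|}\,\|f\|_\rho\|f\|_*\le\Delta_I(f)\le C\sqrt{|I|}\,\|f\|_\rho\|f\|_*+C\|f\|_*^2.\tag{5.2}$$
An interval $I$ of length $m$ is a disjoint union of dyadic intervals, at most two of each length. Hence the lower bound in (5.2) holds for every interval, with a larger constant. The same decomposition and the second estimate in (5.1) give numbers $\gamma_m'\to0$ with
$$|\Delta_I(f)|\le\gamma_m'\sqrt m\,\|f\|_K^2.\tag{5.3}$$

For the upper bound, cover $I$ by a union $I'$ of two adjacent dyadic intervals, each of length less than $2m$. The set $I'\setminus I$ consists of at most two intervals. Use the upper bound in (5.2) on the two parts of $I'$, and the lower bound on the parts of $I'\setminus I$. This yields
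$$|\Delta_I(f)|\le C\|f\|_*\big(\sqrt m\|f\|_\rho+\|f\|_*\big).\tag{5.4}$$
Let $\delta_m$ be the supremum of the distortions of all blocks of length $m$. Lemma 2(1) and (5.4) give $\delta_m\le C$.

*Convergence to zero.* Let $0<\epsilon<1$ and $\|f\|_K\le1$. Choose $J_0\ge1$ with $w_j\ge\epsilon^{-2}$ for $j>J_0$, and then $J\ge J_0$ with $\lambda_{J+1}\le\epsilon^2\lambda_{J_0}$. Then $w_j\lambda_j\ge\epsilon^{-2}\lambda_{J+1}$ for all $j\le J$.

Write $f=g+h$, where $g$ is the projection of $f$ onto the span of $e_1,\dots,e_J$. This decomposition is also orthogonal in $L^2_\rho$. We have $\|g\|_*^2\le\epsilon^2\|g\|_\rho^2/\lambda_{J+1}$ and $\|h\|_\rho^2\le\lambda_{J+1}$. Thus
$$\|h\|_*\le\epsilon,\qquad\|g\|_*\|h\|_\rho\le\epsilon\|f\|_\rho,\qquad\|g\|_K^2\le\lambda_J^{-1/2}\|f\|_\rho.$$
If $\dim\mathcal H_K<\infty$, take $J=\dim\mathcal H_K$ and $h=0$ instead. The same three bounds hold.

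Estimate $\Delta_I(g)$ by (5.3), $\Delta_I(h)$ by (5.4), and $\Delta_I(g,h)$ by (5.4) and Lemma 2(2). The result is
$$|\Delta_I(f)|\le\big(\gamma_m'\lambda_J^{-1/2}+C\epsilon\big)\sqrt m\|f\|_\rho+C\epsilon.$$
Since $J$ does not depend on $f$ or $I$, Lemma 2(1) gives $\limsup_m\delta_m\le C\sqrt\epsilon$. Let $\epsilon\to0$. $\square$

## 6. More general setting of sampling

In Shannon's own setting the measure and the sampling set are infinite. A bound that does not depend on the number of points can be carried over to this case.

**Theorem 5.** *Let $(X,\mu)$ be a $\sigma$-finite measure space. Let $\mathcal H$ be a separable Hilbert space of square integrable functions on $X$, with $|f(x)|\le\kappa\|f\|_{\mathcal H}$ for all $f$ and $x$. There is an at most countable list $\bar x$ such that*
$$\Big|\|S_{\bar x}f\|_{\ell^2(\bar x)}-\|f\|_{L^2_\mu}\Big|\le C\kappa\|f\|_{\mathcal H},\qquad\forall f\in\mathcal H.\tag{6.1}$$
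*There is also an orthonormal system $(u_x)_{x\in\bar x}$ in $L^2_\mu\oplus\ell^2(\bar x)$ with $\|f-\sum_{x\in\bar x}f(x)u_x\|\le C\kappa\|f\|_{\mathcal H}$ for all $f\in\mathcal H$.*

**Proof.** We begin with a finite statement, proved by binary rounding as in [13]. Given finitely many vectors with $\|v_i\|\le1$ and dyadic rationals $t_i\ge0$, there are integers $n_i\ge0$ with $|n_i-t_i|\le1$ and
$$\Big|\Big(\sum_in_i\langle f,v_i\rangle^2\Big)^{1/2}-\Big(\sum_it_i\langle f,v_i\rangle^2\Big)^{1/2}\Big|\le C\|f\|.\tag{6.2}$$
Indeed, suppose all weights are multiples of $2^{-k}$, with $k\ge1$. Apply Theorem 4 to the vectors whose weights are odd multiples, and add $\varepsilon_i2^{-k}$ to those weights. All weights become nonnegative multiples of $2^{-k+1}$. By Lemma 2(1), the weighted norm changes by at most $170\cdot2^{-k/2}\|f\|$. Summing over $k$ proves (6.2).

Now let $\kappa=1$, and let $E_x\in\mathcal H$ represent evaluation at $x$. The inclusion $\mathcal H\to L^2_\mu$ is bounded, by the closed graph theorem. Partition $X$ into sets $X_k$ of finite measure. By separability, each $X_k$ splits into countably many measurable cells on which $E_x$ varies by at most $2^{-k-1}/(1+\mu(X_k))$. Choose a point $x_i$ in each cell, and approximate the measures of the cells by dyadic rationals $t_i\ge0$ with total error at most one. Then
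$$\Big|\sum_it_if(x_i)^2-\|f\|_{L^2_\mu}^2\Big|\le2\|f\|_{\mathcal H}^2.$$
If there are finitely many points, (6.2) gives (6.1). Otherwise we must prevent loss of mass in a limit.

Let $(e_k)$ be an orthonormal basis of $\mathcal H$ and $G_i=\sum_k2^{-k}e_k(x_i)^2$. Since $\sum_it_iG_i<\infty$, there are positive numbers $w_i\uparrow\infty$ with $\sum_it_iw_iG_i\le1$. Discard the indices with $w_iG_i>1$. Their total weight is at most one, so the error in the last display becomes at most $3\|f\|_{\mathcal H}^2$.

Apply (6.2) to the vectors $2^{-1/2}(E_{x_i},\sqrt{w_iG_i})\in\mathcal H\oplus\mathbb R$, for the remaining $i\le N$. Call the resulting integers $n_i^{(N)}$. Testing on the added coordinate gives $\sum_in_i^{(N)}w_iG_i\le C$. So for $f$ in the span of $e_1,\dots,e_k$,
$$\sum_{i>M}n_i^{(N)}f(x_i)^2\le C2^k\|f\|_{\mathcal H}^2/w_M,$$
uniformly in $N$. Pass to a subsequence on which every $n_i^{(N)}$ has a limit $n_i$, and let $\bar x$ contain $n_i$ copies of $x_i$. The tail bound gives (6.1) on the span of the $e_k$. Fatou's lemma then shows that $S_{\bar x}$ is bounded on $\mathcal H$, and (6.1) extends by continuity.

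The sampling series follows from Theorem 2, as in Corollary 1. $\square$

**Remark.** If $\|f\|_{L^2_\mu}\ge a\|f\|_{\mathcal H}$ with $a>0$, then Theorem 5 applied to a large multiple of $\mu$ produces rich data in the sense of [18], that is, a frame. This case is the discretization theorem of Freeman and Speegle [7]; see also [2,16]. Theorem 5 needs no lower bound, and its error does not depend on the upper bound.

## 7. Learning theory

Return to the setting of Section 2, and let $\bar x$ consist of the first $m$ points given by Theorem 1. Suppose that we observe
$$y_i=f^*(x_i)+\sigma\eta_i,\qquad i=1,\dots,m,\tag{7.1}$$
where the $\eta_i$ are independent standard normal variables and $\sigma>0$ is now the noise level.

Let $(\lambda_j,\phi_j)$ be the eigenpairs of $L_K$ with $\lambda_j>0$ and $\|\phi_j\|_\rho=1$. The corresponding sequence model, with independent standard normal $\zeta_j$, is
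$$Y_j=\theta_j+\frac{\sigma}{\sqrt m}\zeta_j,\qquad\theta_j=\langle f^*,\phi_j\rangle_\rho.\tag{7.2}$$
The ball $\|f^*\|_K\le R$ corresponds to the ellipsoid $\sum_j\theta_j^2/\lambda_j\le R^2$.

Two models have *Le Cam distance* at most $d$ if each can be simulated from the other, by a randomized map not depending on $f^*$, to within total variation $d$ for all $f^*$. Every algorithm in one model then has a counterpart in the other whose risk differs by at most $d$, for every loss with values in $[0,1]$.

**Corollary 2.** *For every Mercer kernel and every $\rho$, the Le Cam distance between (7.1) and (7.2) over $\|f^*\|_K\le R$ is at most $R\delta_m/(\sigma\sqrt{2\pi})$. In particular it tends to zero.*

**Proof.** Let $\mathcal G=L^2_\rho\oplus\mathbb R^m$, and take the $u_i$ from (3.2). Model (7.2) is equivalent to observing
$$Y(u)=\sqrt m\,\langle f^*,u\rangle+\sigma W(u),\qquad u\in\mathcal G,$$
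where $W$ is white noise on $\mathcal G$. Indeed, the added coordinates contain only noise.

From (7.1), form $\sum_iy_iu_i$ and add independent white noise of level $\sigma$ on the orthogonal complement of the $u_i$. This has the same covariance as $Y$, and by (3.2) the means differ by at most $R\delta_m$.

Conversely, $(Y(u_i))_{i=1}^m$ has the same covariance as $(y_i)$. By (3.2) and Bessel's inequality, the means again differ by at most $R\delta_m$. Finally, a shift of length $s$ changes white noise of level $\sigma$ by at most $s/(\sigma\sqrt{2\pi})$ in total variation. $\square$

Thus, at these points, the spectrum of the integral operator determines the learning problem asymptotically, for all algorithms at once.

For the regularization scheme of [18],
$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\},$$
the same points serve all values of $\lambda$. Let $f_{\bar x,\lambda}$ be the solution for noise-free data, and put $\mathcal N(\lambda)=\operatorname{tr}[L_K(L_K+\lambda I)^{-1}]$.

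**Corollary 3.** *Let $f^*=L_K^rg$ with $g\in L^2_\rho$ and $\frac12\le r\le1$. If $\vartheta:=\delta_m/\sqrt{m\lambda}+\delta_m^2/(m\lambda)<1$, then*
$$\|f_{\bar x,\lambda}-f^*\|_\rho^2+\lambda\|f_{\bar x,\lambda}-f^*\|_K^2\le\frac{\lambda^{2r}\|g\|_\rho^2}{(1-\vartheta)^2},\qquad E\|f_{\mathbf z,\lambda}-f_{\bar x,\lambda}\|_\rho^2\le\frac{\sigma^2\mathcal N(\lambda)}{(1-\vartheta)m}.$$
*Moreover, $\vartheta\to0$ uniformly over $\lambda\ge1/m$ as $m\to\infty$.*

**Proof.** Put $\widehat L=S_{\bar x}^TS_{\bar x}/m$. Theorem 1 gives
$$|\langle(\widehat L-L_K)f,f\rangle_K|\le\frac{2\delta_m}{\sqrt m}\|f\|_\rho\|f\|_K+\frac{\delta_m^2}{m}\|f\|_K^2\le\vartheta\,\langle(L_K+\lambda I)f,f\rangle_K.$$
Hence $\widehat L+\lambda I\ge(1-\vartheta)(L_K+\lambda I)$. Since $f_{\bar x,\lambda}-f^*=-\lambda(\widehat L+\lambda I)^{-1}f^*$, the first quantity is at most $(1-\vartheta)^{-2}\lambda^2\|(L_K+\lambda I)^{-1/2}f^*\|_K^2$. Now use $\lambda^2\lambda_j^{2r-1}/(\lambda_j+\lambda)\le\lambda^{2r}$.

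The second quantity equals $\frac{\sigma^2}m\operatorname{tr}[L_K\widehat L(\widehat L+\lambda I)^{-2}]$, which is at most $\frac{\sigma^2}m\operatorname{tr}[L_K(\widehat L+\lambda I)^{-1}]$. The operator inequality gives the stated bound. The last assertion follows from $\delta_m\to0$. $\square$

The sampling theorem also applies to labelled examples, with no model for the noise.

**Corollary 4.** *Let $\nu$ be a probability measure on $X\times[-M,M]$, and let $\mathcal E(f)=\int(f(x)-y)^2\,d\nu$. There is a sequence $(x_i,y_i)$ in the support of $\nu$ such that, for all $m$ and all $f\in\mathcal H_K$,*
$$\Big|\Big(\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2\Big)^{1/2}-\mathcal E(f)^{1/2}\Big|\le\frac{C(\kappa\|f\|_K+M)}{\sqrt m}.$$

**Proof.** Apply Theorem 1 on the support of $\nu$ to the kernel $K(x,x')/\kappa^2+yy'/M^2$, which is bounded by $2$. For this kernel, the function $f(x)-y$ has squared norm at most $\kappa^2\|f\|_K^2+M^2$. $\square$

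We close the section with the earlier results closest to these. The estimate $\|\widehat L-L_K\|\lesssim\kappa^2/\sqrt m$ used in [18] gives distortion $O(\kappa m^{1/4})$. Discretization of squared norms by random points is studied further in [15]. Matrix concentration [19], applied at dyadic values of $\lambda$, gives distortion $O(\kappa\sqrt{\log m})$.

The sampling results of [5,6] remove logarithms from recovery bounds by working at one prescribed cutoff. They do not provide an orthonormal series. The rates in Corollary 3 are known for random samples [4]; here the noise-free bound is deterministic and holds for all $f^*$, $m$ and admissible $\lambda$ together.

For fixed designs, equivalence with white noise was proved by Brown and Low on an interval [3], by Reiß for Sobolev classes on cubes [17], and by Kroll on spheres [10]. Reiß derives it from isometric interpolation, and the proof of Corollary 2 follows that argument. Theorems 1 and 2 supply the required isometry for every Mercer kernel and every measure.

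## 8. Lower bounds

The bound $\delta_m\le C\kappa$ is optimal among dimension independent bounds, and random sampling does not attain it.

**Proposition 1.** (1) *For every $m$ there are $K$ and $\rho$ with $\kappa=1$ such that every list of $m$ points has distortion at least $1/\sqrt2$.*

(2) *There are a fixed Mercer kernel, a measure $\rho$ and $c_0>0$ such that $m$ independent points drawn from $\rho$ have distortion at least $c_0(\log m)^{1/4}$, with probability tending to one.*

**Proof.** Suppose that $K$ vanishes off the diagonal and that $x$ is not sampled. Testing on $K_x/\|K_x\|_K$ gives
$$\delta(\bar x)^2\ge m\,\rho(\{x\})\,K(x,x).\tag{8.1}$$
For (1), take the uniform measure on $2m$ points and $K(x,x)=1$.

For (2), let $X=\{0\}\cup\{1/j:j\ge1\}$ and $\rho(\{1/j\})=p_j=1/(j(j+1))$. Put $K(1/j,1/j)=(\log(j+2))^{-1/2}$, and $K=0$ elsewhere. This kernel is continuous.

Let $m$ be large and $J=\lceil(8m/\log m)^{1/2}\rceil$. For $J\le j<2J$ we have
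$$\frac1{4J^2}\le p_j\le\frac{\log m}{8m}.$$
So each of these $J$ points is missed with probability at least $m^{-1/4}$. These events are pairwise negatively correlated, and $Jm^{-1/4}\to\infty$. By Chebyshev's inequality, one of the points is missed with probability tending to one. For that point, the right side of (8.1) is at least a constant times $(\log m)^{1/2}$. $\square$
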